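\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{An Elementary Proof of the Concentration of\\ Random Feature Matrices in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

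\begin{document}
\maketitle

\begin{abstract}
The stability of random feature regression is governed by the extreme singular values of the feature matrix. Chen, Schaeffer, and Ward proved that for Fourier features with one Gaussian and one subgaussian input, the normalized Gram matrix is close to the identity and to its full expectation, even when the dimension is only logarithmic in the size of that matrix. We give a short proof of their theorem from first principles. The original argument rests on the matrix Bernstein inequality, the restricted isometry property of subgaussian matrices, and the concentration of the norm of a subgaussian vector. We use none of these, nor the theorems of Lieb and Golden--Thompson. The matrix part of the problem reduces to the fact that the moments of a nonnegative random variable satisfy $h_ah_b\leq h_{a+b}$, and the weights are handled by the bound $e^{-z}\leq 1-z+z^2/2$ for $z\geq 0$. The proof gives explicit constants and needs only a fourth moment in place of subgaussian tails.
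\end{abstract}

\section{Introduction}

Random feature models \cite{rahimi} replace a kernel expansion by a linear combination of $N$ randomly drawn functions. With Fourier features, data $\bx_1,\dots,\bx_m\in\R^d$, and weights $\bomega_1,\dots,\bomega_N\in\R^d$, training is a least squares problem for the matrix $\A\in\mathbb{C}^{m\times N}$ given by
\begin{equation}\label{eq:A}
\A_{j,k}=\exp(i\langle \bx_j,\bomega_k\rangle).
\end{equation}
The sensitivity of the solution to noise depends on the condition number of $\A$. One therefore wants conditions on $m$, $N$, and $d$ under which all of its singular values are nearly equal.

Limiting spectra of nonlinear random matrices of this type were computed in \cite{pennington}, and Fourier features were analyzed in \cite{liao}, in the regime where $m$, $N$, and $d$ grow proportionally. In \cite{chen2021}, bounds for finite $m$ and $N$ were obtained when both inputs are Gaussian. Chen, Schaeffer, and Ward \cite{csw} allowed one input to be subgaussian and showed that a logarithmic dimension suffices. Their idea is that random points in high dimensions are far apart, so that the kernel matrix they generate is nearly the identity. Their argument for separated points was carried over to Student's $t$ weights in \cite{yu}.

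The difficult step in \cite{csw} is the concentration of a sum of independent rank-one matrices, for which the matrix Bernstein inequality is quoted. Estimates for such sums go back to Rudelson \cite{rudelson}, who used the noncommutative Khintchine inequality. Later proofs use the Golden--Thompson inequality \cite{aw,oliveira}, Lieb's concavity theorem \cite{tropp2012}, or exchangeable pairs together with a mean value trace inequality \cite{mackey}. In \cite{tropp2015}, the expected norm is bounded by symmetrization and an elementary matrix Khintchine inequality, and tail bounds require a further concentration theorem.

\subsection{Our Contributions}

We prove the main theorem of \cite{csw} without quoting any concentration theorem or trace inequality. Each data point changes $\A^*\A$ by a multiple of a rank-one projection $\bP$. The trace of any product of copies of $\bP$ and of a second matrix factors into scalars, provided $\bP$ occurs in it. This lets us read off the effect of one data point directly from the exponential series, for the largest and smallest eigenvalues at once. For the weights, a single scalar tail bound yields both conclusions of the theorem.

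The complete proof is Section~\ref{sec:theory}. Its tools are the spectral theorem, Markov's inequality, and the characteristic function of a Gaussian. Section~\ref{sec:comparison} lists the steps that have been removed and the ideas that are borrowed.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, $\bI_N$ for the identity matrix, and $\A^*$ for the conjugate transpose. The symbol $\|\cdot\|_2$ is the Euclidean norm of a vector or the operator norm of a matrix. Since the operator norm is at most the Frobenius norm,
\begin{equation}\label{eq:entry}
\|\bB\|_2\leq N\max_{j,k}|\bB_{j,k}| \qquad\text{for } \bB\in\mathbb{C}^{N\times N}.
\end{equation}
Subscripts on $\E$ and $\Prob$ indicate the variables being averaged. Throughout, $\A$ is the matrix \eqref{eq:A} and, as in \cite{csw}, all random data points and weights are drawn independently.

\section{Summary of Main Results}

\subsection{Concentration with Randomized Inputs}

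The following statement contains the main theorem of \cite{csw} (Theorem 2.1 there).

\begin{theorem}[Underparameterized Setting]\label{thm:under}
Let $\bx_1,\dots,\bx_m$ have the distribution $\mathcal{N}(\boldsymbol{0},\frac{\gamma^2}{d}\bI_d)$. Let the components of $\bomega_1,\dots,\bomega_N$ be independent, with mean zero, variance $\sigma^2$, and fourth moment at most $M\sigma^4$. Let $\delta,\eta\in(0,1)$ and assume
\begin{align}
d&\geq 8(M+3)\log\left(\frac{N}{\delta}\right),\label{eq:d}\\
\gamma^2\sigma^2&\geq 4\log\left(\frac{2N}{\eta}\right),\label{eq:var}\\
m&\geq 4\eta^{-2}N\log\left(\frac{2N}{\delta}\right).\label{eq:m}
\end{align}
Then, with probability at least $1-2\delta$,
\begin{equation}\label{eq:identity}
\left\|\frac1m\A^*\A-\bI_N\right\|_2\leq \frac{3\eta}{2}.
\end{equation}
If $\eta\geq2\delta$, then on the same event
\begin{equation}\label{eq:expectation}
\left\|\frac1m\A^*\A-\E_{\bx,\bomega}\left[\frac1m\A^*\A\right]\right\|_2\leq 2\eta.
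\end{equation}
\end{theorem}

In \cite{csw} the weights are subgaussian: each component $X$ of $\bomega_k/\sigma$ satisfies $\Prob(|X|\geq t)\leq\beta e^{-\kappa t^2}$ for all $t>0$. In that case
\[
\E X^4\leq\int_0^\infty 4t^3\beta e^{-\kappa t^2}\,dt=\frac{2\beta}{\kappa^2}.
\]
Thus their theorem holds with the constants $C_1=16\beta/\kappa^2+24$ in \eqref{eq:d} and $C_2=4$ in \eqref{eq:m}. Condition \eqref{eq:var} is identical to theirs. Their conclusion is slightly weaker, with $2\eta$ in \eqref{eq:identity} and probability $1-3\delta$. Neither statement requires the components to be identically distributed.

\begin{remark}
The parameters $\beta,\kappa$ refer to the components scaled to unit variance, as in \cite[Theorem 4.2]{csw}, which is where $C_1$ comes from. If they describe the unscaled components, Theorem~\ref{thm:under} applies with $M=2\beta/(\kappa\sigma^2)^2$, and some dependence on $\sigma$ is then unavoidable. For example, take components equal to $\pm1$ with probability $\sigma^2/2$ each and to $0$ otherwise. These have $\beta=e$ and $\kappa=1$ for every $\sigma\leq1$. If $\sigma\to0$ with $d,m,N$, and $\gamma\sigma$ fixed, then $\A$ has rank one with probability tending to one.
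\end{remark}

Exchanging the two inputs gives \cite[Theorem 2.2]{csw}.

\begin{theorem}[Overparameterized Setting]\label{thm:over}
Let $\bomega_1,\dots,\bomega_N$ have the distribution $\mathcal{N}(\boldsymbol{0},\sigma^2\bI_d)$. Let the components of $\bx_1,\dots,\bx_m$ be independent, with mean zero, variance $\gamma^2/d$, and fourth moment at most $M\gamma^4/d^2$. Let $\delta,\eta\in(0,1)$ and assume \eqref{eq:d}--\eqref{eq:m} with $m$ and $N$ interchanged. Then, with probability at least $1-2\delta$,
\[
\left\|\frac1N\A\A^*-\bI_m\right\|_2\leq \frac{3\eta}{2}.
\]
If $\eta\geq2\delta$, then on the same event
\[
\left\|\frac1N\A\A^*-\E_{\bx,\bomega}\left[\frac1N\A\A^*\right]\right\|_2\leq 2\eta.
\]
\end{theorem}

\subsection{Concentration to the Gaussian Kernel}

The method also recovers the companion result for deterministic data, \cite[Theorem 2.3]{csw}. Our proofs of Theorems~\ref{thm:under} and~\ref{thm:over} do not pass through it, so we derive it in Appendix~\ref{app:kernel}.

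\begin{theorem}[Separated Data]\label{thm:kernel}
Let $\bomega_1,\dots,\bomega_N$ have the distribution $\mathcal{N}(\boldsymbol{0},\sigma^2\bI_d)$, and let $\bx_1,\dots,\bx_m$ be fixed points with $\|\bx_j-\bx_k\|_2^2\geq R>0$ whenever $j\neq k$. Let $\delta,\eta\in(0,1)$ and assume
\[
N\geq 8\eta^{-2}m\log\left(\frac{2m}{\delta}\right),\qquad
\sigma^2\geq\frac2R\log\left(\frac m\eta\right).
\]
Then, with probability at least $1-\delta$,
\[
\left\|\frac1N\A\A^*-\E_{\bomega}\left[\frac1N\A\A^*\right]\right\|_2\leq\eta.
\]
\end{theorem}

\subsection{Comparison with Similar Results}\label{sec:comparison}

We keep from \cite{csw} the plan of conditioning on the weights and using their separation. The three substantial steps of that proof change as follows.
\begin{enumerate}
\item In \cite[Theorem 4.1]{csw}, the summands are centered, their norms and matrix variance are estimated, and the matrix Bernstein inequality is applied. We work with the uncentered projections and compare their sum directly with the identity. The only input is the series expansion in Lemma~\ref{lem:rankone}.
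\item In \cite[Theorem 4.2]{csw}, separation is deduced from the restricted isometry theorem \cite[Theorem 9.2]{foucart} and an eigenvalue computation. That theorem is two-sided, and its upper bound is what needs light tails. Only a lower bound on distances matters here, and Theorem~\ref{thm:separation} obtains it from a quadratic Taylor bound.
\item In \cite[Theorem 4.4]{csw}, the full expectation is controlled by a further concentration theorem \cite[Theorem 3.1.1]{vershynin}. We reuse the separation estimate instead.
\end{enumerate}

Several of our ingredients are known. Bounding the expected trace of an exponential one summand at a time is the method of Ahlswede and Winter \cite{aw}. Theorem~\ref{thm:separation} is an instance of the lower tail bound for nonnegative variables in Maurer \cite{maurer}, whose short proof we include. As an inequality, Lemma~\ref{lem:rankone} is not new, since it follows from the Golden--Thompson inequality \cite{golden,thompson} and the identity $e^{s\bP}=\bI+(e^s-1)\bP$.

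The closest argument to our proof of the lemma that we know of is due to Boedihardjo \cite{boedihardjo}. It bounds moments of sums of positive semidefinite matrices by expanding into words and applying trace inequalities, including H\"older's inequality for Schatten norms. For $s\geq0$, the intermediate bound \eqref{eq:binomial} is also a case of the noncommutative binomial theorem of Kumar and Meka \cite{kumar}. The point here is that in rank one the words are products of scalar moments, so no matrix inequality is needed, and that keeping the linear term exact covers $s<0$, and hence the smallest eigenvalue, in the same computation.

\section{Theoretical Analysis}\label{sec:theory}

In this section the data have the distribution $\mathcal{N}(\boldsymbol{0},\frac{\gamma^2}{d}\bI_d)$. Set $\bG=\frac1m\A^*\A$ and $\bK=\E_{\bx}\bG$. The Gaussian characteristic function gives
\begin{equation}\label{eq:K}
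\bK_{j,k}=\E_{\bx}\, e^{i\langle\bx_1,\bomega_k-\bomega_j\rangle}=\exp\left(-\frac{\gamma^2}{2d}\|\bomega_j-\bomega_k\|_2^2\right).
\end{equation}
In particular, the entries of $\bK$ lie in $[0,1]$ and its diagonal entries equal $1$.

\subsection{Concentration with Fixed Weights}

We begin with the effect of adding one projection.

\begin{lemma}[Rank-One Update]\label{lem:rankone}
If $\bH$ is self-adjoint, $\bu$ is a unit vector, and $s\in[-1,1]$, then
\[
\tr e^{\bH+s\bu\bu^*}\leq\tr e^{\bH}+(s+s^2)\,\bu^*e^{\bH}\bu .
\]
\end{lemma}

\begin{proof}
Adding $c\bI$ to $\bH$ multiplies both sides by $e^c$, so we may assume that $\bH$ is positive semidefinite. By the spectral theorem, the numbers $h_a=\bu^*\bH^a\bu$ are then the moments $\E\xi^a$ of a random variable $\xi\geq0$. With $\xi'$ an independent copy of $\xi$,
\[
h_{a+b}-h_ah_b=\tfrac12\,\E\big[(\xi^a-{\xi'}^a)(\xi^b-{\xi'}^b)\big]\geq0 .
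\]
Put $\bP=\bu\bu^*$ and expand $(\bH+s\bP)^n$ into words in $\bH$ and $\bP$. For $k\geq1$ there are $\binom nk$ words with $k$ copies of $\bP$. By cyclicity, each has a trace of the form
\[
\tr\big(\bP\bH^{a_1}\cdots\bP\bH^{a_k}\big)=h_{a_1}\cdots h_{a_k},\qquad a_1+\dots+a_k=n-k .
\]
This number lies in $[0,h_{n-k}]$, and it equals $h_{n-1}$ when $k=1$. Hence, for $n\geq1$,
\begin{equation}\label{eq:binomial}
\tr\big[(\bH+s\bP)^n\big]\leq\tr\bH^n+ns\,h_{n-1}+\sum_{k=2}^n\binom nk|s|^kh_{n-k}.
\end{equation}
Dividing by $n!$ and summing over $n$ gives
\[
\tr e^{\bH+s\bP}\leq\tr e^{\bH}+\Big(s+\sum_{k\geq2}\frac{|s|^k}{k!}\Big)\sum_{a\geq0}\frac{h_a}{a!}.
\]
The sum over $k$ is at most $(e-2)s^2\leq s^2$, and the sum over $a$ is $\bu^*e^{\bH}\bu$.
\end{proof}

\begin{theorem}[Concentration with Fixed Weights]\label{thm:fixed}
Let $\eta\in(0,1)$ and fix weights for which $\|\bK-\bI_N\|_2\leq\eta/4$. Then
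\[
\Prob_{\bx}\left(\|\bG-\bI_N\|_2\geq\frac{3\eta}{2}\right)\leq2N\exp\left(-\frac{m\eta^2}{4N}\right).
\]
\end{theorem}

\begin{proof}
The columns $\bu_1,\dots,\bu_m$ of $\A^*/\sqrt N$ are independent unit vectors, with $\sum_\ell\bu_\ell\bu_\ell^*=\frac mN\bG$ and $\E_{\bx}\bu_\ell\bu_\ell^*=\frac1N\bK$. Let $s=\pm\eta/2$. Since $|s+s^2|\leq\eta$, we have $\|(s+s^2)(\bK-\bI_N)\|_2\leq s^2$, so the eigenvalues of $(s+s^2)\bK$ are at most $s+2s^2$. For any fixed self-adjoint $\bH$, Lemma~\ref{lem:rankone} therefore gives
\[
\E_{\bx_\ell}\tr e^{\bH+s\bu_\ell\bu_\ell^*}
\leq\tr e^{\bH}+\frac{s+s^2}{N}\tr\big(e^{\bH}\bK\big)
\leq e^{(s+2s^2)/N}\tr e^{\bH},
\]
where we evaluated the trace in an eigenbasis of $\bH$ and used $1+z\leq e^z$. Apply this for $\ell=m,\dots,1$ with $\bH=s\sum_{j<\ell}\bu_j\bu_j^*$, which does not depend on $\bx_\ell$, and divide by $e^{sm/N}$. The result is
\[
\E_{\bx}\tr\exp\left(\frac{sm}{N}(\bG-\bI_N)\right)\leq Ne^{2s^2m/N}.
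\]
If $\|\bG-\bI_N\|_2\geq3|s|$, then for one of the two signs of $s$ this trace is at least $e^{3s^2m/N}$. By Markov's inequality, each sign contributes probability at most $Ne^{-s^2m/N}$.
\end{proof}

\subsection{Separation of Random Weights}

\begin{theorem}[Separation of a Pair]\label{thm:separation}
For weights as in Theorem~\ref{thm:under} and $j\neq k$,
\[
\Prob\left(\|\bomega_j-\bomega_k\|_2^2\leq\sigma^2d\right)\leq\exp\left(-\frac{d}{4(M+3)}\right).
\]
\end{theorem}

\begin{proof}
The squared components $Z_1,\dots,Z_d$ of $(\bomega_j-\bomega_k)/\sigma$ are independent, with $\E Z_r=2$ and $\E Z_r^2\leq2M+6$. Let $t=1/(2M+6)$. Since $e^{-z}\leq1-z+z^2/2$ for $z\geq0$, we have $\E e^{-tZ_r}\leq1-2t+t/2\leq e^{-3t/2}$. Markov's inequality gives $\Prob(\sum_rZ_r\leq d)\leq e^{td}e^{-3td/2}=e^{-td/2}$.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:under}]
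Set $\varepsilon=(\eta/(2N))^2$, so that $N\varepsilon\leq\eta/4$. If $\|\bomega_j-\bomega_k\|_2^2>\sigma^2d$, then $\bK_{j,k}\leq e^{-\gamma^2\sigma^2/2}\leq\varepsilon$ by \eqref{eq:K} and \eqref{eq:var}. Theorem~\ref{thm:separation} and \eqref{eq:d} therefore give
\begin{equation}\label{eq:pair}
\Prob(\bK_{j,k}>\varepsilon)\leq(\delta/N)^2\qquad\text{for } j\neq k .
\end{equation}
By a union bound and \eqref{eq:entry}, the weights satisfy $\|\bK-\bI_N\|_2\leq\eta/4$ with probability at least $1-\delta$. For any such weights, Theorem~\ref{thm:fixed} and \eqref{eq:m} show that \eqref{eq:identity} fails with probability at most $\delta$ over the data. This proves the first claim.

If $\eta\geq2\delta$, then $(\delta/N)^2\leq\varepsilon$. Since $\bK_{j,k}\in[0,1]$, the bound \eqref{eq:pair} gives $0\leq\E_{\bomega}\bK_{j,k}\leq2\varepsilon$ for $j\neq k$. Thus $\|\E_{\bx,\bomega}\bG-\bI_N\|_2\leq2N\varepsilon\leq\eta/2$ by \eqref{eq:entry}, and \eqref{eq:identity} implies \eqref{eq:expectation}.
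\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Let $c=\gamma/(\sigma\sqrt d)$. The $N$ data points $-c\,\bomega_k$ and the $m$ weights $\bx_j/c$ satisfy the hypotheses of Theorem~\ref{thm:under}, and their feature matrix is $\A^*$.
\end{proof}

\section{Summary}

The concentration theorem of \cite{csw} follows from two scalar inequalities. The moment inequality $h_ah_b\leq h_{a+b}$ controls the effect of each data point on the spectrum, and a quadratic bound for $e^{-z}$ keeps the weights apart. The proof also shows what each hypothesis is for. The Gaussian distribution enters only through the formula \eqref{eq:K} for the kernel, the subgaussian assumption only through a fourth moment, and the condition $\eta\geq2\delta$ only to ensure that close pairs of weights contribute little to the full expectation.

\appendix

\section{Proof of Concentration to the Kernel}\label{app:kernel}

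To center at the kernel matrix instead of the identity, we subtract a fixed matrix from the exponent at each step, as in \cite{oliveira}.

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
In this proof, let $\bG=\frac1N\A\A^*$ and $\bK=\E_{\bomega}\bG$. For $j\neq k$ we have $\bK_{j,k}=e^{-\sigma^2\|\bx_j-\bx_k\|_2^2/2}\leq\eta/m$, so $\|\bK\|_2\leq2$ by \eqref{eq:entry} applied to $\bK-\bI_m$. The columns $\bu_1,\dots,\bu_N$ of $\A/\sqrt m$ are independent unit vectors, with $\sum_k\bu_k\bu_k^*=\frac Nm\bG$ and $\E\,\bu_k\bu_k^*=\frac1m\bK$.

Let $s=\pm\eta/4$ and $\bB=(s+s^2)\bK/m$. For fixed self-adjoint $\bH$, Lemma~\ref{lem:rankone} applied to $\bH-\bB$ gives the first inequality in
\[
\E\tr e^{\bH-\bB+s\bu_k\bu_k^*}\leq\tr\big(e^{\bH-\bB}(\bI_m+\bB)\big)\leq\tr e^{\bH}.
\]
For the second, let $\bv$ be a unit eigenvector of $\bH-\bB$ with eigenvalue $\lambda$. Then $e^\lambda(1+\bv^*\bB\bv)\leq e^{\bv^*\bH\bv}\leq\bv^*e^{\bH}\bv$, by $1+z\leq e^z$ and Jensen's inequality, and we sum over an orthonormal eigenbasis. Applying the displayed bound for $k=N,\dots,1$ with $\bH=\sum_{j<k}(s\bu_j\bu_j^*-\bB)$ yields
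\[
\E\tr\exp\left(\frac Nm\Big[s(\bG-\bK)-s^2\bK\Big]\right)\leq m .
\]
If $\|\bG-\bK\|_2\geq\eta$, then for one sign of $s$ the matrix in square brackets has an eigenvalue of at least $4s^2-2s^2=\eta^2/8$. By Markov's inequality, this has probability at most $2m\exp(-N\eta^2/(8m))\leq\delta$.
\end{proof}

\end{document}
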